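# The Round Complexity of Density-Dependent Group Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In density-dependent group testing, a pool in which a fraction $\rho$ of the items is defective tests positive with probability $f(\rho)$. We ask how the number of tests needed to find $k=n^\theta$ defectives among $n$ items depends on the number $r$ of rounds. In classical group testing, rounds affect only a constant factor. Under dilution we find an infinite hierarchy.

Let $f(\rho)\approx a_0+a_1\rho^\alpha$ near $0$, and put $\gamma=\alpha$ if $a_0=0$ and $\gamma=2\alpha$ otherwise. For $\gamma<1$, the optimal number of tests is $\Theta(k(n/k)^\gamma L_r)$ uniformly in $r$, where $L_r$ is the $r$-fold iterated logarithm of $n$, truncated below at $1$. For every fixed $r\ge2$ we also determine the exact leading constant. It is independent of $r$ and $\theta$, and involves a Rényi divergence whose order $1-\gamma$ is set by the dilution. The lower bounds hold for all test designs, and the matching algorithms decode in almost linear time.

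## 1 INTRODUCTION

Group testing finds a small set $\mathcal K$ of defective items by testing pools of items. It originates with Dorfman (1943); see Aldridge et al. (2019) for a survey. Tests are usually run in rounds, with the pools of each round chosen using the earlier results. In the classical model with $k=n^\theta$, one round already achieves the optimal order $k\ln n$, and two rounds achieve the optimal noiseless constant (Scarlett, 2019).

Building on Cheng et al. (2023), Morjaria et al. (2025) modelled dilution by letting a test be positive with probability $f(\rho)$, where $\rho$ is the density of defectives in the pool. They studied one-round algorithms and showed that pooling beats individual testing by a polynomial factor exactly when $\gamma<1$. In that regime, with $B=k(n/k)^\gamma$, they proved an upper bound of $\mathcal O(B\ln n)$. Their lower bounds are $\Omega(B\ln n)$ if $f(0)>0$ and $\Omega(B)$ if $f(0)=0$.

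In this model, early tests make later tests stronger, since discarding non-defectives concentrates what remains. This raises the question: *how many rounds does it take to exploit concentration fully, and what is each round worth?* To our knowledge it has not been studied.

Several related problems have been studied.

- Gerbner et al. (2013) consider adaptive search with a deterministic density threshold.
- Kaspi et al. (2018) show that adaptivity improves the rate of search when noise grows with the query size. There the gain is a constant factor for a fixed channel, and three phases attain it.
- Iterated logarithms govern the round tradeoffs for sparse set disjointness (Sağlam and Tardos, 2013) and for finding biased coins by individual tosses (Agarwal et al., 2017). They also appear as an upper bound for cascaded group testing (McMorrow et al., 2026).
- For linear sparse recovery, Price and Woodruff (2013) and Kamath and Price (2019) bound the growth of information round by round. The $r$-round bound of the latter assumes $k<2^{(\log(n/k))^{1/r}}$, which excludes polynomial $k$ when $r\ge2$.

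**Our Contributions:** Theorem 1 gives the optimal order of the number of tests for every $r$. It is $B\ln n$ for one round, $B\ln\ln n$ for two, $B\ln\ln\ln n$ for three, and so on down to $B$. The case $r=1$ closes the logarithmic gap above.

Theorem 2, our main result, gives the exact leading constant for every fixed $r\ge2$. Theorem 3 does the same when $o(k)$ mistakes are allowed. The ratio of the two constants can be arbitrarily large.

## 2 MODEL DESIGN

### 2.1 MODEL DEFINITIONS

**Definition 1 (Defective Set).** *Each item of $\mathcal N=\{1,\dots,n\}$ belongs to $\mathcal K$ independently with probability $p=k/n$, where $k=n^\theta$ and $\theta\in(0,1)$ is fixed.*

**Definition 2 (Regular Test Function).** *A non-decreasing $f:[0,1]\to[0,1]$, continuously differentiable on $(0,1)$, is regular if there are $\alpha,a_1,C>0$ such that, with $a_0=f(0)$:*

- *(F1) $f(\rho)=a_0+(a_1+o(1))\rho^\alpha$ as $\rho\to0$;*
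- *(F2) $f'(\rho)\le C\rho^{\alpha-1}/(1-\rho)$ on $(0,1)$;*
- *(F3) $\gamma<1$, where $\gamma=\alpha$ if $a_0=0$ and $\gamma=2\alpha$ if $a_0>0$.*

This covers every increasing function with $\gamma<1$ in the class $\mathcal A(\alpha)$ of Morjaria et al. (2025), which consists of the series $\sum_ia_i\rho^{i\alpha}$ with $\sum_i|a_i|<\infty$ and $a_1>0$. For (F2), differentiate termwise and use $iz^{i-1}\le1/(1-z)$ and $1-\rho^\alpha\ge\alpha(1-\rho)$.

**Definition 3 ($r$-Round Algorithm).** *In each of $r$ rounds, the algorithm chooses non-empty pools using earlier outcomes and its own randomness. A pool with $g$ items and $\ell$ defectives is positive with probability $f(\ell/g)$, with independent noise across tests. The algorithm uses at most $T$ tests in total and outputs $\hat{\mathcal K}$.*

*Its error probability is $\Pr(\hat{\mathcal K}\ne\mathcal K)$. It achieves almost exact recovery if $|\hat{\mathcal K}\triangle\mathcal K|/k\to0$ in probability.*

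**Definition 4 (Information Rates).** *If $a_0=0$, let*
$$D(x,y)=x\ln\frac xy-x+y,\qquad G(x,y)=(1-\gamma)x+\gamma y-x^{1-\gamma}y^\gamma .$$
*If $a_0>0$, let $v=a_0(1-a_0)$ and*
$$D(x,y)=\frac{(x-y)^2}{2v},\qquad G(x,y)=\gamma(1-\gamma)D(x,y).$$
*For $\lambda>0$, let $\phi_\lambda(j)=a_1(j/\lambda)^\alpha$ and $N\sim\mathrm{Poi}(\lambda)$, and define*
$$J(\lambda)=\mathbb E\,D\big(\phi_\lambda(N),\mathbb E\phi_\lambda(N)\big),\qquad R(\lambda)=\lambda\,\mathbb E\,G\big(\phi_\lambda(N+1),\phi_\lambda(N)\big).$$
*For a finitely supported distribution $\nu$ on $(0,\infty)$, write $J(\nu)$ and $R(\nu)$ for the averages over $\lambda\sim\nu$. Set*
$$\frac1{c_{\rm ex}}=\sup_\nu\min\{\gamma J(\nu),R(\nu)\},\qquad \frac1{c_{\rm ap}}=\gamma\sup_{\lambda>0}J(\lambda).\tag{1}$$

For a pool of size $\lambda/p$, the quantity $p^\gamma J(\lambda)$ is asymptotically the mutual information of a test. The rate $R$ measures the evidence about individual defectives when all other items are known, in Rényi divergence of order $1-\gamma$ (scaled by $\gamma$).

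### 2.2 MODEL OVERVIEW

The algorithm knows $n$, $k$ and $f$, and our goal is to minimize $T$ for a given $r$. Logarithms are natural, and $n$ is sufficiently large throughout. We write
$$B=kp^{-\gamma},\qquad L_0=n,\qquad L_r=\max\{1,\ln L_{r-1}\}.$$
Let $\ln^*n$ be the least $r$ with $L_r=1$. Let $W_x$ denote the distribution $\mathrm{Bern}(a_0+p^\alpha x)$, and let $\psi^\Gamma_\lambda$ be $\phi_\lambda$ clipped to $[1/\Gamma,\Gamma]$.

## 3 ALGORITHM DEFINITIONS

A *bundle* is a set of items that are always pooled together within a round. An *instance* is a triple $(\mathcal U,m,d)$ with $\mathcal U\subseteq\mathcal N$. It is *valid* if $|\mathcal U|\le m$ and $|\mathcal U\cap\mathcal K|\le d$. Its *weight* is $d^{1-\gamma}m^\gamma$.

### 3.1 SIEVING

**Algorithm 1 (Sieve with Parameter $w$).**

**Encoder:** Split $\mathcal U$ as evenly as possible into $M=\min\{|\mathcal U|,\lceil10de^w\rceil\}$ bundles. Put $M'=\min\{|\mathcal U|,\lceil10d\rceil\}$ and $g=4|\mathcal U|/M'$. In each of $\lceil6w\rceil$ independent repetitions, split the bundles randomly and as evenly as possible into $M'$ pools. Test each pool $\lceil C_1g^\gamma\rceil$ times, where $C_1$ is a large constant depending on $f$.

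**Decoder:** Flag a pool if its fraction of positive outcomes exceeds $(f(0)+f(1/g))/2$. Output the union $\mathcal U^+$ of the bundles whose pool is flagged in more than half of the repetitions.

**Algorithm 2 (Iterated Sieve with Parameter $A$).** Start from one instance. In round $j=1,\dots,r$, discard the instances with $\mathcal U=\emptyset$ or $|\mathcal U|>m$, and sieve the others with $w_j=AL_{r-j+1}$. If $j<r$, replace each instance by
$$(\mathcal U^+,\ me^{-w_j/2},\ d)\quad\text{and}\quad(\mathcal U\setminus\mathcal U^+,\ m,\ de^{-w_j/2}).$$
Output the union of the sets $\mathcal U^+$ from round $r$.

### 3.2 SCORED FIRST ROUND

**Algorithm 3 (Block Design + Score Decoding).** The parameters are $r\ge2$, a distribution $\nu$, and constants $c,\eta,\Gamma_1,\Gamma_2$. Put
$$L=L_r,\qquad\Lambda=(1+\eta)L,\qquad\beta=e^{-\Lambda/\gamma},\qquad\mu=\lceil L^2\rceil .$$

**Encoder:** Form bundles of $\lceil\beta/p\rceil$ items and blocks of $\lceil\mu/\beta\rceil$ bundles, leaving less than one block over. Give each block $\lceil c\mu Lp^{-\gamma}\rceil$ independent tests. Test $t$ draws $\lambda_t\sim\nu$ and pools a uniformly random set $X_t$ of $\lceil\lambda_t/\beta\rceil$ bundles of the block. Its outcome is $Y_t$.

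**Decoder:** Write $W_t^\Gamma[j]=W_{\psi^\Gamma_{\lambda_t}(j)}(Y_t)$. For each bundle $b$, use the tests of its block as follows.

1. Among the sets $S$ of $\mu$ bundles of the block, let $\hat S_b$ maximize $\prod_{t:\,b\notin X_t}W_t^{\Gamma_2}[\,|S\cap X_t|\,]$.
2. With $j_t=|(X_t\cap\hat S_b)\setminus\{b\}|$, compute the score
$$Z_b=\sum_{t:\,b\in X_t}\ln\frac{W_t^{\Gamma_1}[j_t+1]}{W_t^{\Gamma_1}[j_t]}.$$
3. The level of $b$ is $\lfloor Z_b\rfloor$ clipped to $[z_-,z_+]$, where $z_-=-\lceil\Lambda/(1-\gamma)\rceil$ and $z_+=\lceil\Lambda/\gamma\rceil$.

Let $\mathcal U_z$ be the union of the bundles of level $z$, with the leftover items added to $\mathcal U_{z_-}$.

**Later rounds:** Run Algorithm 2 for $r-1$ rounds, in parallel, on the instances
$$\big(\mathcal U_z,\ L^2ne^{-\Lambda-(1-\gamma)z},\ L^2ke^{-\Lambda+\gamma z}\big),\qquad z_-\le z\le z_+,\tag{2}$$
and output the union of the results.

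## 4 OVERVIEW OF TECHNIQUES

| Rounds | Recovery | Bounds from Morjaria et al. (2025) | This work |
|---|---|---|---|
| $r=1$, $a_0=0$ | exact | $\Omega(B)$, $\mathcal O(B\ln n)$ | $\Theta(B\ln n)$ |
| any $r$ | exact | $\mathcal O(B\ln n)$ | $\Theta(BL_r)$ |
| fixed $r\ge2$ | exact | $\mathcal O(B\ln n)$ | $(c_{\rm ex}+o(1))BL_r$ |
| fixed $r\ge2$ | almost exact | $\mathcal O(B\ln n)$ | $(c_{\rm ap}+o(1))BL_r$ |

Table 1: Sample complexity by number of rounds.

This section gives intuition only. The proofs are in the appendix.

▶ **Upper bounds.** An instance costs roughly its weight times $L_{r-1}=e^{L_r}$ to solve in $r-1$ rounds. The first round should therefore reduce the total weight by a factor of $e^{L_r}$. An item with posterior probability $\pi$ has weight $\pi^{1-\gamma}$, which is the source of the Rényi divergence.

Using one round to strengthen the next follows Indyk et al. (2011), and tower-type schedules appear in the works on iterated logarithms cited above. The analysis of $\hat S_b$ adapts the overlap union bound of Atia and Saligrama (2012) and Scarlett and Cevher (2017). Leave-one-out scoring is borrowed from community detection (Gao et al., 2017).

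▶ **Lower bounds.** After one round the posterior is no longer a product measure. We avoid describing it by showing that a test carries $\mathcal O(q^\gamma)$ information whenever all posterior *marginals* of unknown items are at most $q$. A genie enforces this condition by revealing every item whose marginal exceeds $q$, and an entropy count shows that it reveals few defectives. This is similar in spirit to the density-restoring step of Göös et al. (2017).

For the Rényi term, the genie first reveals all defectives except a small set that received weak evidence in round one. We show that finding this set takes too many tests.

## 5 MAIN RESULTS

### 5.1 THE ROUND HIERARCHY

**Theorem 1.** *Let $f$ be regular and $\varepsilon\in(0,1)$. There are $\ell_1,u_1>0$, depending only on $f,\theta,\varepsilon$, such that the following hold for all large $n$ and all $r\ge1$.*

1a **Lower bound:** *Every $r$-round algorithm with error probability at most $\varepsilon$ has $T\ge\ell_1k(n/k)^\gamma L_r$.*

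1b **Upper bound:** *Some $r$-round algorithm has error probability at most $\varepsilon$, decoding time $n^{1+o(1)}$, and $T\le u_1k(n/k)^\gamma L_r$.*

Thus the fully adaptive optimum is $\Theta(B)$, and this order is attainable if and only if $r\ge\ln^*n-\mathcal O(1)$.

### 5.2 SHARP CONSTANTS

**Theorem 2.** *Let $f$ be regular and fix $r\ge2$.*

2a **Lower bound:** *If $c<c_{\rm ex}$, every $r$-round algorithm with $T\le ck(n/k)^\gamma L_r$ has error probability bounded away from $0$.*

2b **Upper bound:** *If $c>c_{\rm ex}$, some $r$-round algorithm with $T\le ck(n/k)^\gamma L_r$ has vanishing error probability and decoding time $n^{1+o(1)}$.*

**Theorem 3.** *Let $f$ be regular and fix $r\ge2$.*

3a **Lower bound:** *If $c<c_{\rm ap}$, no $r$-round algorithm with $T\le ck(n/k)^\gamma L_r$ achieves almost exact recovery.*

3b **Upper bound:** *If $c>c_{\rm ap}$, some such algorithm does, with decoding time $n^{1+o(1)}$.*

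For $f(\rho)=0.9\rho^{1/4}$, one of the functions simulated by Morjaria et al. (2025), numerical evaluation gives $c_{\rm ex}=c_{\rm ap}\approx9.1$, with first-round pools of about $0.30\,n/k$ items.

In contrast, $c_{\rm ex}/c_{\rm ap}\to\infty$ as $\gamma\to1$ with $a_0,a_1$ fixed. To see this, write $R(\lambda)=\mathbb E[N\,G(\phi_\lambda(N),\phi_\lambda(N-1))]$ and use $\phi_\lambda(N)-\phi_\lambda(N-1)\le\phi_\lambda(N)/N$. Jensen's inequality gives $R\le(1-\gamma)a_1$ if $a_0=0$ and $R\le(1-\gamma)a_1^2/(2v)$ otherwise, whereas $J(1)$ stays bounded away from $0$.

The error terms in Theorems 2 and 3 vanish only as $L_r\to\infty$, so the constants should not be read as predictions for practical $n$.

## References

Agarwal, A., Agarwal, S., Assadi, S., and Khanna, S. (2017). Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In *COLT*, pages 39–75.

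Aldridge, M., Johnson, O., and Scarlett, J. (2019). Group testing: An information theory perspective. *Foundations and Trends in Communications and Information Theory*, 15(3-4):196–392.

Atia, G. K. and Saligrama, V. (2012). Boolean compressed sensing and noisy group testing. *IEEE Transactions on Information Theory*, 58(3):1880–1901.

Cheng, X., Jaggi, S., and Zhou, Q. (2023). Generalized group testing. *IEEE Transactions on Information Theory*, 69(3):1413–1451.

Dorfman, R. (1943). The detection of defective members of large populations. *Annals of Mathematical Statistics*, 14(4):436–440.

Gao, C., Ma, Z., Zhang, A. Y., and Zhou, H. H. (2017). Achieving optimal misclassification proportion in stochastic block models. *Journal of Machine Learning Research*, 18.

Gerbner, D., Keszegh, B., Pálvölgyi, D., and Wiener, G. (2013). Density-based group testing. In *Information Theory, Combinatorics, and Search Theory*, pages 543–556.

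Göös, M., Pitassi, T., and Watson, T. (2017). Query-to-communication lifting for BPP. In *FOCS*.

Indyk, P., Price, E., and Woodruff, D. P. (2011). On the power of adaptivity in sparse recovery. In *FOCS*.

Kamath, A. and Price, E. (2019). Adaptive sparse recovery with limited adaptivity. In *SODA*.

Kaspi, Y., Shayevitz, O., and Javidi, T. (2018). Searching with measurement dependent noise. *IEEE Transactions on Information Theory*, 64(4).

McMorrow, D., Karamchandani, N., and Jaggi, S. (2026). Small-error cascaded group testing. *arXiv:2601.11945*.

Morjaria, R., Bulusu, S., Gandikota, V., and Jaggi, S. (2025). Density-dependent group testing. In *AISTATS*, PMLR 258.

Price, E. and Woodruff, D. P. (2013). Lower bounds for adaptive sparse recovery. In *SODA*.

Sağlam, M. and Tardos, G. (2013). On the communication complexity of sparse set disjointness and exists-equal problems. In *FOCS*.

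Scarlett, J. (2019). Noisy adaptive group testing: Bounds and algorithms. *IEEE Transactions on Information Theory*, 65(6).

Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: An information-theoretic framework. *IEEE Transactions on Information Theory*, 63(1):593–620.

## A APPENDIX TABLE OF CONTENTS

- Section B collects elementary estimates.
- Section C proves Theorems 1a, 2a and 3a.
- Section D proves Theorems 1b, 2b and 3b.

## B DEFINITIONS AND BASIC ESTIMATES

The letter $C$ denotes a constant that depends only on $f$ and may change between occurrences. By (F1) and monotonicity, $a_0<1$ and
$$f(\rho)-a_0=\Theta(\rho^\alpha)\quad\text{on }[0,1].\tag{3}$$
Fix $\rho_*\in(0,1/2)$ with $f(\rho_*)\le(1+a_0)/2$. Integrating (F2) and using $\ell^\alpha-(\ell-j)^\alpha\le j\ell^{\alpha-1}$ together with (3) gives
$$\frac{\big(f(\ell/g)-f((\ell-j)/g)\big)^2}{f(\ell/g)}\le C\Big(\frac\ell g\Big)^\gamma\frac{j^2}{\ell^2}\qquad(1\le j\le\ell\le\rho_*g).\tag{4}$$

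For $\kappa\in(0,1]$ and $s\ge-1$ we have $(1+s)\ln(1+s)-s\le C_\kappa|s|^{1+\kappa}$. Applying this to both outcomes bounds the binary KL divergence:
$$D_{\rm KL}(y\|b)\le 2C_\kappa\,\frac{|y-b|^{1+\kappa}}{\min\{b,1-b\}^{\kappa}}.\tag{5}$$

Taylor expansion gives, for fixed $z>0$ and uniformly over bounded $x,y\ge0$,
$$p^{-\gamma}D_{\rm KL}(W_x\|W_z)\to D(x,z),\qquad -p^{-\gamma}\ln\sum_{i=0}^1W_x(i)^{1-\gamma}W_y(i)^\gamma\to G(x,y).\tag{6}$$

**Lemma 1.** *Fix $\Gamma\ge1$. Uniformly over $|s|\le1$, $y,z\in[1/\Gamma,\Gamma]$, and all $x\ge0$ for which $W_x$ is defined,*
$$\mathbb E_{Y\sim W_x}\Big(\frac{W_y(Y)}{W_z(Y)}\Big)^s=1+p^\gamma\big(\Psi_s(x,y,z)+o(1)(1+x)\big),$$
*where*
$$\Psi_s(x,y,z)=\begin{cases}x\big((y/z)^s-1\big)-s(y-z),&a_0=0,\\ \frac sv(y-z)(x-z)+\frac{s(s-1)}{2v}(y-z)^2,&a_0>0.\end{cases}$$
*Moreover:*

*(i) $\Psi_1(x,y,z)$ is $y-z$ times a function of $(x,z)$;*

*(ii) $\Psi_s(x,y,z)=s\big(D(x,z)-D(x,y)\big)+\mathcal O_\Gamma(s^2(1+x))$;*

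*(iii) $\Psi_{1-\gamma}(z,y,z)=\Psi_{-\gamma}(y,y,z)=-G(y,z)$.*

*Proof.* Let $Q=W_y/W_z$. If $a_0=0$, then $Q(1)=y/z$ and $Q(0)^s=1-sp^\alpha(y-z)+\mathcal O(p^{2\alpha})$, which gives the expansion.

If $a_0>0$, then under $W_z$ the variable $Q-1=\mathcal O(p^\alpha)$ has mean $0$ and variance $p^{2\alpha}((y-z)^2/v+o(1))$. This gives the second term of $\Psi_s$. Changing $W_z$ to $W_x$ adds $p^\alpha(x-z)(Q(1)^s-Q(0)^s)$, which gives the first. Properties (i)–(iii) follow from the formulas. □

## C ANALYSIS OF LOWER BOUNDS

Throughout this section we replace $\hat{\mathcal K}$ by $\emptyset$ whenever $|\hat{\mathcal K}|>2k$. Since $|\mathcal K|=(1+o(1))k$ with high probability, this changes the success probability by $o(1)$. By averaging over its randomness, we may assume that the algorithm is deterministic.

### C.1 INFORMATION IN ONE TEST

**Lemma 2.** *Let $\rho_0\in[0,1]$ be constant, and let $U\in[0,1]$ be random with $\mathbb EU\le q$, where $0<q\le1$. If $Y\sim\mathrm{Bern}(f(\rho_0+(1-\rho_0)U))$, then $I(U;Y)\le C_0q^\gamma$, where $C_0$ depends only on $f$.*

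*Proof.* Put $b=f(\rho_0)$ and $y=f(\rho_0+(1-\rho_0)U)$. For $U\le1/2$, (F2) gives
$$y-b\le C\int_0^U\max\{\rho_0,u\}^{\alpha-1}du.$$
Hence for all $U$ we have $y-b\le CU^\alpha$, and also $y-b\le CU$ if $\rho_0\ge\rho_*$. Recall that $I(U;Y)\le\mathbb ED_{\rm KL}(y\|b')$ for every constant $b'$.

If $a_0>0$ and $\rho_0<\rho_*$, take $b'=b$ and $\kappa=1$ in (5). The resulting bound is $C\,\mathbb EU^{2\alpha}\le Cq^\gamma$.

Otherwise $y-b\le CU^\gamma$. Take $b'=(1-q^\gamma)b+q^\gamma/2$ and $\kappa=1-\gamma$. The bound is
$$Cq^{-\gamma(1-\gamma)}\,\mathbb E(U^\gamma+q^\gamma)^{2-\gamma}\le Cq^\gamma$$
by Jensen's inequality, since $\gamma(2-\gamma)<1$. □

For $1\le\ell\le\rho_*g$, put $y=f(\ell/g)$ and $b=f((\ell-1)/g)$, and define
$$\zeta(\ell,g)=-\ln\big(y^{1-\gamma}b^\gamma+(1-y)^{1-\gamma}(1-b)^\gamma\big)\ge0.$$
Set $\zeta(\ell,g)=0$ for all other $\ell$.

**Lemma 3.** *Let $\ell\sim\mathrm{Bin}(g,p)$ and $Y\sim\mathrm{Bern}(f(\ell/g))$. Uniformly over $1\le g\le n$:*

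*(i) $I(\ell;Y)\le p^\gamma(J(gp)+o(1))$;*

*(ii) $\mathbb E[\ell\,\zeta(\ell,g)]\le p^\gamma(R(gp)+o(1))$;*

*(iii) $\mathbb E[\ell\,\mathbb 1\{\ell>\rho_*g\}]=\mathcal O(p)$.*

*Proof.* The functions $J,R$ are continuous and positive. It therefore suffices to consider sequences with $gp\to\lambda\in[0,\infty]$ and prove the limiting upper bounds $J(\lambda)$ and $R(\lambda)$, read as $0$ at the endpoints.

The variable $U=\ell/(gp)$ has mean $1$. It converges in distribution to $U_\infty=0$, $N/\lambda$ or $1$ when $\lambda=0$, $0<\lambda<\infty$ or $\lambda=\infty$, respectively. We have $Y\sim W_x$, where $x\le CU^\alpha$ and $x$ converges in distribution to $a_1U_\infty^\alpha$.

(i) Fix $z>0$. By (5), with $\kappa=1-\gamma$ if $a_0=0$ and $\kappa=1$ otherwise,
$$p^{-\gamma}D_{\rm KL}(W_x\|W_z)\le C_z(1+U^{\gamma(2-\gamma)}).$$
The right side is uniformly integrable. By (6), $\limsup p^{-\gamma}I(\ell;Y)\le\mathbb ED(a_1U_\infty^\alpha,z)$. Now let $z$ decrease to $\mathbb E[a_1U_\infty^\alpha]$.

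(ii) The argument of the logarithm defining $\zeta$ is at least $1-(y-b)\ge1/2$. Also
$$(1-\gamma)y+\gamma b-y^{1-\gamma}b^\gamma\le(\sqrt y-\sqrt b)^2,$$
as one sees by adding the same non-negative expression with $y,b$ exchanged and applying AM–GM. Using this for both outcomes gives $\zeta\le C(y-b)^2/y$. By (4),
$$p^{-\gamma}\ell\,\zeta(\ell,g)\le CU^\gamma/\max\{1,\ell\}.$$
So the left side is uniformly integrable, and it tends to $0$ in probability if $\lambda\in\{0,\infty\}$. Otherwise, by (6), it converges in distribution to $N\,G(\phi_\lambda(N),\phi_\lambda(N-1))$, whose mean is $R(\lambda)$.

(iii) The expectation equals $gp\Pr(\mathrm{Bin}(g-1,p)+1>\rho_*g)\le gp\,e^{1-(\rho_*-2p)g}=\mathcal O(p)$. □

The dominating bounds in this proof also show that $J$ and $R$ are bounded. Hence both constants in (1) lie in $(0,\infty)$.

### C.2 LOWER BOUND METHODS

**Lemma 4.** *Let $\mathcal H\subseteq\mathcal K$ be a random set with $h=\mathbb E|\mathcal H|>0$. Let $V$ be side information that determines $\mathcal K\setminus\mathcal H$, and suppose that*
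$$H(\mathcal H\mid V)\ge h\big(\ln(n/h)-\Delta\big).$$
*An algorithm receives $V$, performs $s$ rounds with at most $T$ tests, and outputs $\hat{\mathcal K}$ with $|\hat{\mathcal K}|\le2k$. Put $\tau=C_0Th^{\gamma-1}n^{-\gamma}$.*

*For any $1\le Q_0\le\dots\le Q_s\le n/h$, with $Q_{-1}=0$, there are $x_0,\dots,x_s\ge0$ such that*
$$\sum_{i\le j}x_i\ln Q_i\le\Delta+2+\tau Q_{j-1}^\gamma\qquad(0\le j\le s),\tag{7}$$
$$\mathbb E|\hat{\mathcal K}\cap\mathcal H|\le h\Big(\sum_{j=0}^sx_j+2pQ_s\Big).\tag{8}$$
*If $\mathcal H=\mathcal K$, $V$ is constant and $Q_0=1$, then we may take $x_0=0$.*

*Proof.* Let $q_j=Q_jh/n$. Insert a genie stage $0$ before the first round and a genie stage $j$ after round $j$. The *history* consists of $V$ and all test outcomes and genie answers so far.

In stage $j$, as long as some unrevealed item $i$ has $\Pr(i\in\mathcal H\mid\text{history})>q_j$, the genie reveals whether the first such item is in $\mathcal H$. The choice of item is determined by the history. Let $x_jh$ be the expected number of members of $\mathcal H$ revealed in stage $j$.

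After stage $s$, each unrevealed item of $\hat{\mathcal K}$ belongs to $\mathcal H$ with conditional probability at most $q_s$. This proves (8). In the special case, stage $0$ reveals nothing.

For (7), expand $H(\mathcal H\mid V)$ by the chain rule along the history up to the end of stage $j$. There are three contributions.

*Genie answers.* An answer that is "yes" with conditional probability $\pi>q_i$ has entropy at most $\pi\ln(e/\pi)\le\pi\ln(e/q_i)$. So stage $i$ contributes at most
$$x_ih\big(\ln(n/h)+1-\ln Q_i\big).$$

*Tests.* Condition on the history before round $i\le j$. For a given pool, let $\rho_0$ be the fraction of its items that lie in $\mathcal K\setminus\mathcal H$ or are revealed members of $\mathcal H$. Every other item is defective with probability at most $q_{i-1}$, so Lemma 2 applies. The outcomes of the round are independent given $\mathcal H$ and the history, so their total information is at most the sum over tests. Rounds $1,\dots,j$ therefore contribute at most $C_0Tq_{j-1}^\gamma=h\tau Q_{j-1}^\gamma$.

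*Remaining entropy.* The unrevealed part of $\mathcal H$ has expected size $u=h(1-\sum_{i\le j}x_i)$. By subadditivity and concavity, its entropy is at most $u\ln(en/u)\le u\ln(n/h)+h$.

Adding the three contributions gives
$$H(\mathcal H\mid V)\le h\Big(\ln(n/h)+2+\tau Q_{j-1}^\gamma-\sum_{i\le j}x_i\ln Q_i\Big),$$
which proves (7). □

From now on let $\theta'=(1-\theta)/2$, so that $pn^{\theta'}\to0$.

**Lemma 5.** *Fix $r\ge2$ and $\eta\in(0,1)$, and put $L=L_r$. Consider an $r$-round algorithm with $T=\mathcal O(BL)$ and first-round outcomes $Y$. Let $\mathcal H\subseteq\mathcal K$ be chosen using $\mathcal K$, $Y$ and independent randomness, and let $h=\mathbb E|\mathcal H|$. Suppose that, for some $z$ with $|z|=\mathcal O(L)$,*
$$H(\mathcal H\mid\mathcal K\setminus\mathcal H,Y)\ge h\big(\ln(1/p)-z\big)\quad\text{and}\quad h\ge ke^{\gamma z-(1-\eta)L}.$$
*Then $\mathbb E|\mathcal H\setminus\hat{\mathcal K}|=\Omega(h)$.*

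*Proof.* Apply Lemma 4 to the last $r-1$ rounds, with $V=(\mathcal K\setminus\mathcal H,Y)$ and $\Delta=z+\ln(k/h)=\mathcal O(L)$. Since $H(\mathcal H)\le h\ln(en/h)$, we have $\Delta\ge-1$. Choose
$$\ln Q_0=\Delta+2+\eta L/2,\qquad Q_j=L_{r-1-j}^{\theta'}\quad(1\le j\le r-1).$$
We have $\tau e^{\gamma\Delta}=C_0(T/B)(k/h)e^{\gamma z}=\mathcal O(Le^{(1-\eta)L})$. Hence $\tau\le\tau Q_0^\gamma=o(e^L)=o(L_{r-1})$. Since $\ln Q_j=\theta'L_{r-j}$ for $j\ge1$, (7) gives
$$x_0\le\frac{\Delta+2}{\Delta+2+\eta L/2}=1-\Omega(1),\qquad x_1=o(1),$$
and $x_j=\mathcal O(L_{r-1}L_{r-j}^{-1/2})=o(1)$ for $j\ge2$. Now apply (8). □

### C.3 THEOREM 1 LOWER BOUND

Apply Lemma 4 with $\mathcal H=\mathcal K$, constant $V$, $\Delta=0$ and $s=r$, so that $\tau=C_0T/B$. We have $\mathbb E|\hat{\mathcal K}\cap\mathcal K|\ge(1-\varepsilon-o(1))k$. Whenever $Q_r\le n^{\theta'}$, (8) therefore gives
$$\sum_jx_j\ge(1-\varepsilon)/2.\tag{9}$$

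First take every $Q_j$ equal to $Q=e^{8/(1-\varepsilon)}$. By (7) and (9), $4\le2+\tau Q^\gamma$. So $T=\Omega(B)$ for every $r$. This proves the theorem when $L_r$ is at most any given constant.

Now let $L_r$ exceed a large constant, and suppose that $\tau\le\theta'(1-\varepsilon)L_r/4$. Take $Q_0=1$ and $Q_j=L_{r-j}^{\theta'}$ for $j\ge1$. Then $x_0=0$, and (7) gives
$$x_1\le\frac{1-\varepsilon}4+\frac2{\theta'L_r},\qquad \sum_{j\ge2}x_j\le\frac{3L_r}{\theta'}\sum_{i=1}^{r-1}L_i^{-1/2}=\mathcal O(L_re^{-L_r/2}),$$
uniformly in $r$. This contradicts (9). □

### C.4 THEOREMS 2 AND 3 LOWER BOUNDS

We begin with Theorem 2a. Put $L=L_r$ and write $c=(1-4\eta)c_{\rm ex}$ with $0<\eta<1/4$. Suppose that the error probability vanishes along a subsequence. Let $g_t$ be the first-round pool sizes, and put
$$\bar J=\frac1B\sum_tJ(g_tp),\qquad\bar R=\frac1B\sum_tR(g_tp).$$
Applying (1) to the empirical distribution of the numbers $g_tp$ gives $\min\{\gamma\bar J,\bar R\}\le(1-4\eta)L$. Along a further subsequence, one of the following cases holds.

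**Case 1: $\gamma\bar J\le(1-4\eta)L$.** Lemma 3(i) gives $I(\mathcal K;Y)\le k(\bar J+o(L))$. So Lemma 5 applies with $\mathcal H=\mathcal K$ and $z=(1-\eta)L/\gamma$. It gives $\mathbb E|\mathcal K\setminus\hat{\mathcal K}|=\Omega(k)$, which rules out even almost exact recovery.

If instead $c=(1-4\eta)c_{\rm ap}$, then Case 1 always holds. This proves Theorem 3a.

**Case 2: $\bar R\le(1-4\eta)L$.** We construct a set $\mathcal H$ for Lemma 5. All tests below are first-round tests.

*Step 1: eligible defectives.* Mark each defective independently with probability $\sigma=L^{-2}$. Let test $t$ contain $\ell_t$ defectives, of which $j_t$ are marked. Call the test

- *dense* if $\ell_t>\rho_*g_t$;
- *private* if $j_t=1$, and *shared* if $j_t\ge2$;
- *crowded* if it is shared, $j_t>\ell_t/2$ and $a_0=0$.

For a marked item $i$, let
$$R_i=\sum_{t\ni i}\zeta(\ell_t,g_t),\qquad S_i=\sum_{\text{shared }t\ni i}\Big(\frac{\ell_t}{g_t}\Big)^\gamma\Big(\frac{j_t}{\ell_t^2}+\mathbb 1\{t\text{ crowded}\}\Big).$$
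By Lemma 3(ii), $\mathbb E\sum_iR_i\le\sigma k(1-4\eta+o(1))L$. Given $\ell_t=\ell$, we have
$$\mathbb E[j_t^2\mathbb 1\{j_t\ge2\}]\le2\sigma^2\ell^2,\qquad \mathbb E[j_t\mathbb 1\{t\text{ crowded}\}]\le\ell2^\ell\sigma^{\max\{2,\ell/2\}}=\mathcal O(\sigma^2).$$
Since $\mathbb E(\ell_t/g_t)^\gamma\le p^\gamma$, it follows that $\mathbb E\sum_iS_i=\mathcal O(\sigma^2Tp^\gamma)=\mathcal O(\sigma k/L)$. By Lemma 3(iii), the expected number of marked items in dense tests is $\mathcal O(\sigma Tp)=o(\sigma k)$.

Call a marked item $i$ *eligible* if it is in no dense test, $R_i\le(1-3\eta)L$ and $S_i\le L^{-1/2}$. By Markov's inequality, the expected number of eligible items is $\Omega(\sigma k)$.

*Step 2: weak evidence.* Condition on $\mathcal K$ and the marks. Let $P_t(\ell)$ be the likelihood of the observed $Y_t$ if pool $t$ contained $\ell$ defectives. For eligible $i$, put
$$Z_i=\sum_{\text{private }t\ni i}\ln\frac{P_t(\ell_t)}{P_t(\ell_t-1)}\in(-\infty,\infty].$$
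These variables are independent, and satisfy
$$\mathbb Ee^{-Z_i}\le1,\qquad \mathbb Ee^{-\gamma Z_i}\ge e^{-R_i}\ge e^{-(1-3\eta)L}.$$
The event $Z_i>L/\gamma$ contributes at most $e^{-L}$ to $\mathbb Ee^{-\gamma Z_i}$. So does the event $Z_i<-L/(1-\gamma)$, because $e^{-\gamma Z_i}\le e^{-L}e^{-Z_i}$ there.

Cover the remaining range by $\mathcal O(1)$ fixed intervals of length $\eta L$. One of them, with right endpoint $z$, has $\Pr(Z_i\le z)=\Omega(e^{\gamma(z-\eta L)-(1-3\eta)L})$. As $\gamma<1$, this implies
$$\Pr(Z_i\le z)\ge\pi_z:=e^{\gamma z-(1-2\eta)L}.\tag{10}$$
By pigeonholing, there is a deterministic $z$ with $|z|=\mathcal O(L)$ for which the expected number of eligible items satisfying (10) is $\Omega(\sigma k)$.

*Select* such an item if $Z_i\le z$ and an independent coin succeeds, where the coin is biased to make the conditional selection probability exactly $\pi_z$. Let $\mathcal H$ consist of the selected items that are in no positive crowded test.

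By (3), an eligible item is in a positive crowded test with conditional probability at most $CS_i=o(1)$, independently of its selection. Therefore
$$h=\Theta(\sigma k\pi_z),\qquad h\ge ke^{\gamma(z+1)-(1-\eta)L}.$$
Selections are conditionally independent and the number of marked items is binomial, so
$$\mathbb E|\mathcal H|^2\le\pi_z\sigma k+\pi_z^2\big((\sigma k)^2+\sigma k\big)=\mathcal O(h^2).\tag{11}$$

*Step 3: entropy.* Let $P$ be the joint probability mass function of $(\mathcal K,Y)$, and let $h_t\le j_t$ be the number of members of $\mathcal H$ in test $t$. Since entropy is at most cross-entropy,
$$\begin{aligned}H(\mathcal H\mid\mathcal K\setminus\mathcal H,Y)&\ge H(\mathcal K,Y)-H(\mathcal K\setminus\mathcal H,Y)\ \ge\ \mathbb E\ln\frac{P(\mathcal K\setminus\mathcal H,Y)}{P(\mathcal K,Y)}\\&=h\ln\frac{1-p}p-\mathbb E\sum_{t:\,h_t>0}\ln\frac{P_t(\ell_t)}{P_t(\ell_t-h_t)}.\end{aligned}$$
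No test in the last sum is dense. We bound its expectation by type of test.

- Private tests contribute $\mathbb E\sum_{i\in\mathcal H}Z_i\le zh$.
- Crowded tests in the sum have negative outcomes, so they contribute at most $0$ by monotonicity.
- Given $\mathcal K$ and the marks, the outcomes of the other shared tests are independent of $\mathcal H$, so each term averages to a KL divergence. For these tests, $f((\ell_t-h_t)/g_t)$ is $\Omega(f(\ell_t/g_t))$ and is bounded away from $1$. By (4), and (5) with $\kappa=1$, the divergence is at most $C(\ell_t/g_t)^\gamma h_tj_t/\ell_t^2$. The total is at most $C\,\mathbb E\sum_{i\in\mathcal H}S_i=o(h)$.

Thus Lemma 5 applies with $z+1$ in place of $z$, and gives $\mathbb E|\mathcal H\setminus\hat{\mathcal K}|=\Omega(h)$. But (11) and Cauchy–Schwarz give
$$\mathbb E|\mathcal H\setminus\hat{\mathcal K}|\le\big(\mathbb E|\mathcal H|^2\,\Pr(\hat{\mathcal K}\ne\mathcal K)\big)^{1/2}=o(h).$$
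This contradiction proves Theorem 2a. □

## D ANALYSIS OF UPPER BOUNDS

### D.1 THEOREM 1 UPPER BOUND

**Lemma 6.** *On a valid instance with $d,w\ge1$, Algorithm 1 uses at most $Cwd^{1-\gamma}m^\gamma$ tests. For each bundle, it decides whether the bundle contains a defective with error probability at most $e^{-w}$. If also $m\ge de^w$, then*
$$\mathbb E|\mathcal U^+|\le3me^{-w},\qquad\mathbb E|(\mathcal U\setminus\mathcal U^+)\cap\mathcal K|\le de^{-w}.$$

*Proof.* The number of tests is $\mathcal O(wM'g^\gamma)$, which gives the first claim.

A pool has at most $\lceil M/M'\rceil\lceil|\mathcal U|/M\rceil\le g$ items, so its density is $0$ or at least $1/g$. By (3), $f(1/g)/(f(1/g)-a_0)^2\le Cg^\gamma$. For large $C_1$, monotonicity and Chebyshev's inequality show that each flag is wrong with probability at most $0.1$.

Two given bundles share a pool with probability at most $1/M'$, and never do if $M'=|\mathcal U|$. So a bundle without defectives is pooled with a defective with probability at most $0.1$. Each vote on a bundle is therefore wrong with probability at most $0.2$. By Hoeffding's inequality, the majority is wrong with probability at most $e^{-2(0.3)^2\cdot6w}\le e^{-w}$.

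Finally, at most $d$ bundles contain defectives, and each has at most $1+m/(10de^w)$ items. The two expectation bounds follow. □

**Lemma 7.** *Fix $A\ge6/\min\{\gamma,1-\gamma\}$ and suppose that $L_r>1$. On a valid instance with $d\ge n^{\Omega(1)}$ and $m/d\ge n^{\Omega(1)}$, Algorithm 2 uses at most $CAd^{1-\gamma}m^\gamma L_r$ tests. It outputs $\mathcal U\cap\mathcal K$ except with probability at most $Ce^{-AL_r/2}$.*

*Proof.* We have $\sum_{j<r}w_j=\mathcal O(\ln\ln n)$. Hence every instance has $d\ge1$, and every instance in a round $j<r$ has $m\ge de^{w_j}$.

By Lemma 6 and Markov's inequality, a valid instance in round $j<r$ has an invalid child with probability at most $4e^{-w_j/2}$. In round $r$ all bundles are single items. Since $L_{r-j+1}\ge L_r+j-1$, the failure probability is at most
$$\sum_{j<r}2^{j+1}e^{-w_j/2}+ne^{-w_r}\le Ce^{-AL_r/2}.$$

Round $1$ costs at most $CAd^{1-\gamma}m^\gamma L_r$ tests. Round $j<r$ multiplies the total weight by at most
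$$e^{-\gamma w_j/2}+e^{-(1-\gamma)w_j/2}\le2L_{r-j}^{-3}\le L_{r-j}^{-2}.$$
So round $j+1$ costs at most $CAd^{1-\gamma}m^\gamma/L_{r-j}$ tests. The sum of the numbers $1/L_{r-j}$ is bounded by an absolute constant. □

*Proof of Theorem 1b.* The instance $(\mathcal N,n,2k)$ is valid with probability $1-o(1)$. Apply Lemma 7 with $A$ large in terms of $\varepsilon$. If $L_r=1$, use only $r'=\ln^*n-1$ rounds, for which $1<L_{r'}\le e$. The instances in a round are disjoint and each has $\mathcal O(\ln n)$ repetitions, so decoding takes time $n^{1+o(1)}$. □

### D.2 ANALYSIS OF THE SCORED FIRST ROUND

Fix $r\ge2$. Then $\beta\to0$, $\mu\beta\to0$ and $1/\beta=(\ln n)^{\mathcal O(1)}$. We omit the subscript $\lambda$ from $\phi$ and $\psi$.

Consider one block, and let $u_b$ be the number of defectives in bundle $b$. Call $u$ *typical* if there is a set $S^*$ of $\mu$ bundles with
$$\|u-\mathbb 1_{S^*}\|_1\le3\mu L^{-1/4}.$$
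This holds if the block has at most $(1+L^{-1/4})\mu$ defectives and at least $(1-L^{-1/4})\mu$ bundles containing defectives. Both counts are binomial with mean $\mu(1+o(L^{-1/4}))$. By Chernoff's bound, $u$ is atypical with probability $e^{-\Omega(L^{3/2})}$.

Condition on a typical $u$, and consider a test with $\lambda_t=\lambda$ that contains $\ell_t$ defectives. We use three facts, all uniform in $u$.

**(a)** The intersections of $X_t$ with boundedly many disjoint sets $S_i$ of at most $\mu$ bundles have sizes that are within $o(1)$, in total variation, of independent $\mathrm{Poi}(\lambda|S_i|/\mu)$ variables. Indeed, comparing sampling with and without replacement costs $\mathcal O(\mu\beta)$, and the Poisson approximation to the binomial costs $o(1)$.

**(b)** With probability $1-o(1)$, we have $\ell_t=|X_t\cap S^*|$.

**(c)** The outcome has law $W_x$, where $x=\phi(\ell_t)+o(1)$ for bounded $\ell_t$, and $x=\mathcal O(\ell_t^\alpha)$ always. Since $\mathbb E\ell_t=\mathcal O(1)$, Hölder's inequality shows that an event of probability $q$ contributes $\mathcal O(q^{1-\alpha})$ to $\mathbb E(1+x)$.

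Since $|\Psi_s|=\mathcal O_\Gamma(1+x)$, these facts let us average Lemma 1 using the limiting Poisson variables, with error $o(p^\gamma)$.

The next claim is a form of Han's inequality.

**Claim 1.** *Let $\xi\in(0,1]$ be a multiple of $1/\mu$. Let $N_0\sim\mathrm{Poi}((1-\xi)\lambda)$ and $N_1\sim\mathrm{Poi}(\xi\lambda)$ be independent. For every function $\chi$ with values in $[1/\Gamma,\Gamma]$,*
$$\mathbb ED\big(\phi(N_0+N_1),\chi(N_0)\big)\ge\xi J(\lambda).$$

*Proof.* The function $D$ is jointly convex. For $\mathcal F$-measurable $Z$, it satisfies
$$\mathbb ED(X,Z)=\mathbb ED(X,\mathbb E[X|\mathcal F])+\mathbb ED(\mathbb E[X|\mathcal F],Z).$$
Write $N_0+N_1$ as a sum of $\mu$ i.i.d. Poisson variables, of which the first $(1-\xi)\mu$ sum to $N_0$. Let $\Phi_j$ be the conditional mean of $\phi(N_0+N_1)$ given the first $j$ variables, and put $e_j=\mathbb ED(\Phi_j,\Phi_{j-1})$.

By the identity, $\sum_je_j=J(\lambda)$, and the left side of the claim is at least $\sum_{j>(1-\xi)\mu}e_j$. Averaging $(\Phi_{j+1},\Phi_j)$ over the first variable gives a pair distributed as $(\Phi_j,\Phi_{j-1})$. Joint convexity gives $e_j\le e_{j+1}$, and the claim follows. □

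**Lemma 8.** *Suppose that $c\gamma J(\nu)>1+\eta$. For every $\delta>0$ there is $\Gamma_2$ such that, for every typical $u$ and every bundle $b$,*
$$\Pr\big(|S^*\setminus\hat S_b|\ge\delta\mu\mid u\big)\le e^{-\Omega(\mu L)}.$$

*Proof.* Write $cJ(\nu)=(1+\eta)/\gamma+4\delta'$ with $\delta'>0$, and put $\psi=\psi^{\Gamma_2}$. Expectations include the average over $\lambda\sim\nu$. By dominated convergence, choose $\Gamma_2$ so that $c\,\mathbb ED(\phi(N),\psi(N))\le\delta\delta'$.

Fix $E\subset S^*$ with $|E|=(1-\xi)\mu$ and $\xi\ge\delta$. Let $N_0,N_1$ be as in Claim 1, and let $N_2$ be a copy of $N_1$ that is independent of both given $\lambda$. For each $\lambda$, put $\chi(j)=\mathbb E[\psi(j+N_1)\mid\lambda]$. Define
$$F(S)=\sum_{t:\,b\notin X_t}\ln\frac{W_{\psi(|S\cap X_t|)}(Y_t)}{W_{\chi(|E\cap X_t|)}(Y_t)},\qquad F_0=\xi\mu L\Big(\frac{1+\eta}\gamma+\delta'\Big).$$
The set $\hat S_b$ maximizes $F$. So if $\hat S_b\cap S^*=E$, then either $F(S^*)<F_0$, or $F(S)\ge F_0$ for some $S$ of size $\mu$ with $S\cap S^*=E$. Given $u$, the tests are i.i.d. The event $b\in X_t$ has probability $o(1)$, so by (c) it affects only the error terms below.

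*Incorrect sets.* For $S$ as above, Lemma 1 gives
$$\ln\mathbb Ee^{F(S)}=c\mu L\Big(\mathbb E\Psi_1\big(\phi(N_0+N_1),\psi(N_0+N_2),\chi(N_0)\big)+o(1)\Big).$$
Averaging over $N_2$ and using Lemma 1(i), this is $o(\mu L)$. There are at most $\binom{\lceil\mu/\beta\rceil}{\xi\mu}\le\beta^{-\xi\mu}e^{\mathcal O(\mu)}$ such sets. By Markov's inequality, the probability that one of them has $F(S)\ge F_0$ is at most $e^{-(\delta\delta'-o(1))\mu L}$.

*The correct set.* For fixed $s\in(0,1)$, Lemma 1(ii) and Claim 1 give
$$\ln\mathbb Ee^{-sF(S^*)}\le-s\mu L\big(c\xi J(\nu)-\delta\delta'-\mathcal O(s)-o(1)\big).$$
Choose $s$ so that the $\mathcal O(s)$ term is at most $\delta\delta'$. Then $\Pr(F(S^*)<F_0)\le e^{-s(\delta\delta'-o(1))\mu L}$.

A union bound over at most $2^\mu$ sets $E$ completes the proof. □

**Lemma 9.** *Suppose that $c\min\{\gamma J(\nu),R(\nu)\}>1+\eta$. There are $\Gamma_1,\Gamma_2$ with the following property. For every typical $u$ and every $b$, there is an event $\mathcal G_b$ of conditional probability $1-e^{-\Omega(L^3)}$ such that*
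$$\mathbb E[e^{(1-\gamma)Z_b}\mathbb 1_{\mathcal G_b}\mid u]\le e^{-\Lambda}\ \text{ if }u_b=0,\qquad \mathbb E[e^{-\gamma Z_b}\mathbb 1_{\mathcal G_b}\mid u]\le e^{-\Lambda}\ \text{ if }u_b\ge1.$$

*Proof.* We choose $\Gamma_1$ large, then $\delta$ small, and then $\Gamma_2$ from Lemma 8. Let $\mathcal G_b$ be the event that both of the following hold:

- $|S^*\setminus\hat S_b|<\delta\mu$;
- for each $\lambda$ in the support of $\nu$, the number of tests with $\lambda_t=\lambda$ and $b\in X_t$ is within a factor $1\pm\delta$ of $\nu(\lambda)\lambda cLp^{-\gamma}$.

Lemma 8 and Chernoff's bound give the stated probability.

Condition further on all $\lambda_t$, on which tests contain $b$, and on the pools and outcomes of the other tests. This determines $\hat S_b$ and $\mathcal G_b$. The tests containing $b$ remain independent, and their other bundles are uniformly random.

Assume that $\mathcal G_b$ holds. In each test containing $b$, the variable $j_t$ is asymptotically $\mathrm{Poi}(\lambda_t)$, as in (a). It equals the number of defectives outside $b$ except with probability $\mathcal O(\delta)+o(1)$.

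Each summand of $Z_b$ is non-decreasing in $Y_t$. If $u_b\ge1$, replacing $u_b$ by $1$ in these tests can therefore only increase $\mathbb Ee^{-\gamma Z_b}$. So assume $u_b\in\{0,1\}$, and put $s=1-\gamma-u_b$ and $\psi=\psi^{\Gamma_1}$. By Lemma 1 and the bound in (c), a test of type $\lambda$ contributes to $\mathbb Ee^{sZ_b}$ the factor
$$1+p^\gamma\Big(\mathbb E\Psi_s\big(\phi(N+u_b),\psi(N+1),\psi(N)\big)+\mathcal O_{\Gamma_1}(\delta^{1-\alpha})+o(1)\Big).$$

As $\Gamma_1\to\infty$, this expectation tends to $-R(\lambda)/\lambda$. For $N\ge1$, this follows from Lemma 1(iii) and dominated convergence, since $1\le\psi(N+1)/\psi(N)\le2$. For $N=0$, direct substitution gives the limit $-G(\phi(1),0)$.

Multiplying the factors, $L^{-1}\ln\mathbb Ee^{sZ_b}$ is at most $-cR(\nu)$ plus an error that our choice of constants makes arbitrarily small. Since $cR(\nu)>1+\eta$, the lemma follows. □

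### D.3 THEOREMS 2 AND 3 UPPER BOUNDS

*Proof of Theorem 2b.* It suffices to use $(c+o(1))BL$ tests for each $c>c_{\rm ex}$. Choose $\nu$ and $\eta$ satisfying the hypothesis of Lemma 9, and run Algorithm 3. There are at most $k/\mu$ blocks, so the first round uses at most $(c+o(1))BL$ tests.

We claim that for every level $z$,
$$\mathbb E|\mathcal U_z|=\mathcal O(ne^{-\Lambda-(1-\gamma)z}),\qquad\mathbb E|\mathcal U_z\cap\mathcal K|=\mathcal O(ke^{-\Lambda+\gamma z}).\tag{12}$$
Call a bundle *exceptional* if its block is atypical or $\mathcal G_b$ fails. This has probability $e^{-\Omega(L^{3/2})}$. Exceptional bundles therefore contain $ne^{-\Omega(L^{3/2})}$ items in expectation. There are at most $k/\beta$ bundles and $\mathbb Eu_b^2\le1$, so by Cauchy–Schwarz they contain $ke^{-\Omega(L^{3/2})}$ defectives in expectation. Both amounts are negligible in (12), as are the $\mathcal O(\mu)$ expected leftover defectives.

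The first bound in (12) is trivial for $z=z_-$. For $z>z_-$, a bundle of level $z$ has $Z_b\ge z$. Lemma 9 and Markov's inequality handle the non-exceptional bundles with $u_b=0$. For the rest, $\Pr(u_b\ge1)\le2\beta=\mathcal O(e^{-\Lambda-(1-\gamma)z})$, because $z\le\Lambda/\gamma+1$.

The second bound is trivial for $z=z_+$. For $z<z_+$, a bundle of level $z$ has $Z_b<z+1$. For typical $u$ with $u_b\ge1$, Lemma 9 gives
$$\Pr(Z_b<z+1,\ \mathcal G_b\mid u)\le e^{-\Lambda+\gamma(z+1)}.$$
Multiplying by $u_b$ and summing over bundles proves (12).

By (12) and Markov's inequality, all $\mathcal O(L)$ instances in (2) are valid with probability $1-\mathcal O(1/L)$. Each has weight exactly $L^2Be^{-\Lambda}$. By Lemma 7, the remaining $r-1$ rounds solve them all with probability $1-o(1)$, using
$$\mathcal O(L^3Be^{-\Lambda}L_{r-1})=\mathcal O(L^3e^{-\eta L}B)=o(B)$$
tests.

Each $\hat S_b$ is found by enumerating $e^{\mathcal O(L^3)}$ sets, which is $n^{o(1)}$ because $L\le\ln\ln n$. There are $kn^{o(1)}$ bundles and $p^{-\gamma}n^{o(1)}$ tests per block. Hence the total decoding time is $n^{1+o(1)}$. □

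*Proof of Theorem 3b.* For $c>c_{\rm ap}$, choose a point mass $\nu$ and $\eta>0$ with $c\gamma J(\nu)>1+\eta$. Fix $\delta>0$ and perform the first round of Algorithm 3, with $\Gamma_2$ from Lemma 8. In each block, keep the bundles of $\hat S_b$ for one fixed $b$, and let $\mathcal U$ be the union of all kept bundles.

Then $|\mathcal U|\le2n\beta$. By Lemma 8, with atypical blocks handled as in the preceding proof, $\mathbb E|\mathcal K\setminus\mathcal U|\le(\delta+o(1))k$.

The instance $(\mathcal U,2n\beta,2k)$ is valid with probability $1-o(1)$ and has weight $2Be^{-\Lambda}$. By Lemma 7, the remaining rounds find $\mathcal U\cap\mathcal K$ with probability $1-o(1)$, using $o(B)$ tests. Letting $\delta\to0$ sufficiently slowly with $n$ gives almost exact recovery with $(c+o(1))BL$ tests and the same decoding time. □
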